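# Lower Bounds for Min-Max Problems Beyond Quadratics: the Case of Negative Comonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex and convex-concave problems, quadratic instances already give the optimal order of first-order complexity. We show that this fails by a polynomial factor under negative comonotonicity. We construct min-max problems whose Hessian has condition number at most $\kappa$ at every point and whose only stationary point is a local Nash equilibrium. Every randomized first-order method needs $\Omega(\kappa^{3/2}\log(1/\varepsilon)/\log\kappa)$ queries to solve them, even if the queries are made in parallel batches and only rounds are counted. Quadratic problems in the same class need $O(\kappa\log(1/\varepsilon))$ queries. As a consequence, the $O(1/N^2)$ rate for the squared residual cannot hold uniformly in the comonotonicity parameter, although it does for quadratics.

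## 1 Preliminaries

### Min-max problems

We consider $\min_u\max_v f(u,v)$ for a smooth function $f$, through the equation

$$\text{find } x^*\in\mathbb R^d \text{ with } F(x^*)=0,\qquad F=J\nabla f,\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad x=(u,v). \tag{IP}$$

The operator $F$ is $L$-Lipschitz, and the starting point satisfies $\|x^0-x^*\|\le R$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### Methods

A *first-order method* runs for $N$ rounds. In each round it chooses at most $P$ points and receives the exact values of $f$ and $\nabla f$ there. It then outputs a point $x^N$.

Its choices may be randomized and may depend on earlier answers in any measurable way. We make no linear span assumption and do not bound the query points. Sequential methods have $P=1$. They include Extragradient, Optimistic Gradient and their anchored variants. Complexity bounds are dimension-free, so a hard instance may have large dimension.

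## 2 Negative Comonotonicity

An operator $F$ is *$\rho$-negative comonotone* [Pennanen, 2002] if

$$\langle F(x)-F(x'),x-x'\rangle\ge-\rho\|F(x)-F(x')\|^2\qquad\forall x,x'. \tag{1}$$

Our examples lie in a particularly regular subclass. Let $\mathcal F_{\mu,L}$ be the set of $C^2$ functions satisfying

$$\mu\|x-x'\|\le\|F(x)-F(x')\|\le L\|x-x'\|\qquad\forall x,x', \tag{2}$$

and write $\kappa=L/\mu$.

We use Hadamard's theorem [Ortega and Rheinboldt, 1970, Theorem 5.3.10]: a $C^1$ map $G:\mathbb R^d\to\mathbb R^d$ with $\sup_x\|\nabla G(x)^{-1}\|<\infty$ is a diffeomorphism onto $\mathbb R^d$. By this theorem, (2) holds exactly when all singular values of $\nabla^2f(x)$ lie in $[\mu,L]$ for every $x$. Problem (IP) then has a unique solution.

By Cauchy–Schwarz, (2) implies (1) for every $\rho\ge1/\mu$. This source of negative comonotone operators is noted by Diakonikolas et al. [2021].

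### Complexity under negative comonotonicity

**Small $\rho L$**

- ✓ An anchored method attains $\|F(x^N)\|^2=O(1/N^2)$ for $\rho<1/(2L)$ [Lee and Kim, 2021]. Up to logarithms, this extends to $\rho<1/L$ [Alacaoglu et al., 2024].
- ✓ Quadratic instances give the matching bound $\Omega(L^2R^2/N^2)$ [Yoon and Ryu, 2021].
- ✓ Gorbunov et al. [2023] analyze the Proximal Point, Extragradient and Optimistic Gradient methods. All their worst-case examples and counterexamples are scaled rotations.

**Arbitrary $\rho L$**

- ✓ Quadratic min-max problems admit the rate $L^2R^2/N^2$ regardless of $\rho$. Under (2), they need $O(\kappa\log(1/\varepsilon))$ queries [Nemirovsky, 1992].
- ✓ The spectrum of the Jacobian predicts local rates in smooth games [Azizian et al., 2020]. For uniformly nondegenerate objectives, Su et al. [2026] prove a global lower bound using quadratics with spectrum in two intervals. No quadratic instance can give a bound superlinear in $\kappa$.
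- **?** Are quadratics the worst case, at least up to logarithmic factors?
- **?** Can the rate $O(L^2R^2/N^2)$ hold with a constant independent of $\rho$?

We prove that both answers are negative.

The closest separation we know is that of Yue et al. [2023], who rule out acceleration for minimization under the Polyak–Łojasiewicz condition. That condition permits singular Hessians. The main difficulty here is to keep the Hessian well conditioned on the whole space.

## 3 Worst-Case Example

### Lower bound

**Theorem 1.** There are absolute constants $C,\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $R>0$ and $N,P\ge1$. There is a dimension $d$ such that, for every first-order method, some $f\in\mathcal F_{\mu,L}$ with $\|x^0-x^*\|=R$ satisfies

$$\frac{\|F(x^N)\|}{\mu}\ \ge\ \|x^N-x^*\|\ \ge\ \frac R3\exp\left(-\frac{CN\ln\kappa}{\kappa^{3/2}}\right) \tag{3}$$

with probability at least $0.99$. Moreover, $f$ is convex-concave in a neighborhood of $x^*$.

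**Corollary 2.** Consider min-max problems with an $L$-Lipschitz, $\rho$-negative comonotone operator.

1. Let $\kappa=\min\{\rho L,\ LR/(9\varepsilon)\}\ge\kappa_0$. Finding a point with $\|F(x)\|\le\varepsilon$ with probability $1/2$ requires at least $c\,\kappa^{3/2}/\ln\kappa$ rounds.
2. If $N\ge2$ and $\rho L\ge C(N\ln N)^{2/3}$, then every method has an instance on which, with probability at least $0.99$,
$$\|F(x^N)\|^2\ge\frac{c\,L^2R^2}{(N\ln N)^{4/3}}.$$
3. If $\rho L\ge\kappa_0$ and the guarantee $\|F(x^N)\|\le\Lambda LR/N$ is achievable for every $N$, then $\Lambda\ge c\sqrt{\rho L}/\ln(\rho L)$.

*Proof.* Let $\kappa_0\le\kappa\le\rho L$. The instance of Theorem 1 with $\mu=L/\kappa$ satisfies (1). For $N\le\kappa^{3/2}/(C\ln\kappa)$, its residual is at least $LR/(3e\kappa)>LR/(9\kappa)$. This proves the first claim. For the second, take $\kappa$ to be a large constant multiple of $(N\ln N)^{2/3}$. For the third, take $\kappa=\rho L$ and the largest admissible $N$, increasing $\kappa_0$ if needed so that $N\ge1$. ∎

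### Idea of the construction

A scalar signal passes through a sequence of stages and loses only a fraction $O(\ln\kappa/\kappa)$ of its size in each. A stage transmits the signal only when its gates are open. Each gate is opened through a linear chain of length about $\sqrt\kappa$, which we call a *wire*. A method must traverse the wires of one stage before it can see the next stage.

Gates can create feedback loops that make the Hessian singular. Two features prevent this.

- The signal is cut into slices, each with its own gate and wire. The input of a wire saturates before the signal reaches its slice. Thus the two ends of a wire are never both sensitive at the same point.
- Closing a gate adds damping. The added damping dominates the squared sensitivity of the gate.

The use of chains that reveal one layer per query follows Carmon et al. [2020]. Linear subchains between nonlinear links appear in Carmon et al. [2021] and Li et al. [2021]. The two features above are what make such a chain compatible with (2).

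### Explicit expression

Fix an integer $m\ge4$ and put $A=m^2$. Let $\theta(s)=\min\{1,\max\{0,s\}\}$. Fix a smooth even function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

**Slices.** For $j=1,\dots,A$, let $\pi_j$ be the odd $C^1$ function on $[-A-1,A+1]$ that vanishes on $[-j,j]$ and satisfies, for $s\ge j$,

$$\pi_j'(s)=\frac{\theta(s-j)}{4A}+\big(\theta(s-j)-\theta(s-j-1)\big)\left(1-\frac{s-1}{4A}-\frac1{4s}\right). \tag{4}$$

Choose an odd $C^1$ function $\omega$ with $|\omega'|\le1$ and $|\omega|\le A+1$, such that $\omega(s)=s$ for $|s|\le A$ and $\omega(s)=0$ for $|s|\ge3A$. Define

$$g_j(s)=\int_0^s\pi_j(\omega(t))\,dt,\qquad q=\frac1A\sum_{j=1}^A\pi_j(A).$$

**One stage.** For $a,y\in\mathbb R$ and $z,w\in\mathbb R^A$, put $\chi_j=1-b\big(2w_j/(\nu m)\big)$ and

$$\Phi(a,y,z,w)=\sum_{j=1}^A\chi_j\,\frac{g_j(a+y)-g_j(a-y)}2+\nu\sum_{j=1}^Az_j\Big(1-b(z_j)\,b(2a/j)\,b(2y/j)\Big). \tag{5}$$

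Here $\nu\in(0,1]$ is an absolute constant fixed in Appendix A. The first sum contains the gates. The second drives the wires.

**Wires.** Let $B\in\mathbb R^{m\times m}$ be lower bidiagonal, with diagonal $(m^{-1/2},1,\dots,1,m^{-1/2})$ and all subdiagonal entries equal to $-1$.

**The objective.** Fix the number of stages $T$. The variables are:

- signal variables $a_i,y_i\in\mathbb R$, for $0\le i\le T$;
- wire variables $\xi^{ij},\eta^{ij}\in\mathbb R^m$, for $0\le i<T$ and $1\le j\le A$.

The two *ports* of wire $(i,j)$ are $z^i_j=\eta^{ij}_1$ and $w^i_j=\xi^{ij}_m$. Set $f_0(x)=\frac12\langle x,Qx\rangle+\varphi(x)$, where $Q$ is symmetric and

$$\frac12\langle x,Qx\rangle=-\sum_{i=0}^Ta_iy_i-\sum_{i,j}\langle\eta^{ij},B\xi^{ij}\rangle,$$

$$\varphi(x)=Ay_0+\sum_{i=0}^{T-1}q^{2i}\,\Phi\big(q^{-i}(a_i,y_{i+1},z^i,w^i)\big).$$

The minimizing player controls $(a_i-y_i)/\sqrt2$ and $\xi^{ij}$. The maximizing player controls $(a_i+y_i)/\sqrt2$ and $\eta^{ij}$.

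**Layers.** For $i<T$, *block* $i$ consists of $m+1$ layers. The first is $(a_i,y_i)$. It is followed by $(\xi^{ij}_k,\eta^{ij}_k)_{j\le A}$ for $k=1,\dots,m$. We list the blocks in increasing order and finish with the layer $(a_T,y_T)$.

Let $V_t$ be the span of the first $t$ layers, with $V_0=\{0\}$. Each $V_t$ is invariant under $J$.

### Characteristics of the example

**Lemma 3 (conditioning).** For all $x$ and all $\sigma\in[0,1]$, the matrix $H=Q+\sigma\nabla^2\varphi(x)$ satisfies $\|H\|\le C$ and $\|H^{-1}\|\le Cm^2$. The constants do not depend on $T$.

**Lemma 4 (slow decay).** We have $1-\ln A/A\le q<1$. The function $f_0$ has the stationary point $\bar x$ given by

$$a_i=Aq^i,\qquad y_i=0,\qquad \xi^{ij}=\nu q^iB^{-1}e_1,\qquad\eta^{ij}=0,$$

and it is convex-concave near $\bar x$.

**Lemma 5 (one layer per round).** We have $QV_t\subseteq V_{t+1}$. If all coordinates of $x$ beyond the first $t$ layers have absolute value less than $\tau=\nu q^T/4$, then $\nabla\varphi(x)\in V_{t+1}$.

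Thus the condition number is $O(m^2)$, while the solution decays by a constant factor only over $\Omega(m^3/\ln m)$ layers. Appendices A and B prove the lemmas, and Appendix C derives Theorem 1.

## 4 Convergence Results

We record two upper bounds for comparison. The first is classical.

**Proposition 6 (quadratics).** If $f$ is quadratic, then $N$ queries suffice to obtain $\|F(x^N)\|\le LR/N$. If also $f\in\mathcal F_{\mu,L}$, then $N$ queries suffice to obtain

$$\|x^N-x^*\|\le2R\left(\frac{\kappa-1}{\kappa+1}\right)^{\lfloor N/2\rfloor}.$$

The second shows that the class in Theorem 1 has polynomial complexity. It combines the argument of Polyak [1963] with a smoothing similar to the difference of Moreau envelopes [Sun and Sun, 2023].

**Proposition 7 (general functions).** Let $f\in\mathcal F_{\mu,L}$. Given $x^k$, start from $h=0$ and repeat $\lceil\log_2(2\kappa)\rceil$ times

$$h\leftarrow\frac{\nabla f(x^k+h)+\nabla f(x^k-h)}{4L}.$$

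Then set

$$x^{k+1}=x^k-\frac{\nabla f(x^k+h)-\nabla f(x^k-h)}{4L}.$$

The iterates satisfy $\|F(x^k)\|^2\le3\big(1-\frac1{8\kappa^2}\big)^k\|F(x^0)\|^2$.

Both proofs are in Appendix D.

## 5 Summary of the Obtained Results

The number of queries needed for $\|x^N-x^*\|\le\varepsilon R$, with $\varepsilon\le1/10$, is as follows. Tildes hide powers of $\log\kappa$.

| Class | Lower bound | Upper bound |
|---|---|---|
| Quadratics in $\mathcal F_{\mu,L}$ | $\Omega(\kappa\log\frac1\varepsilon)$, classical | $O(\kappa\log\frac1\varepsilon)$, classical |
| All of $\mathcal F_{\mu,L}$ | $\widetilde\Omega(\kappa^{3/2}\log\frac1\varepsilon)$, Theorem 1 | $\widetilde O(\kappa^2\log\frac1\varepsilon)$, Proposition 7 |

- ✓ Negative comonotone min-max problems are polynomially harder than their quadratic instances.
- ✓ A guarantee on $\|F(x^N)\|^2$ that is uniform in $\rho$ cannot decay faster than $(N\ln N)^{-4/3}$.
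- **?** The exact exponent of $\kappa$ is not determined here. It lies in $[3/2,2]$.
- **?** For fixed $\rho L$ and $N\to\infty$, Theorem 1 does not improve the known $\Omega(L^2R^2/N^2)$ bound for the full class (1). Does the optimal asymptotic constant also grow with $\rho L$?

## References

A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*, 2021.

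S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.

E. Gorbunov, A. Taylor, S. Horváth, and G. Gidel. Convergence of proximal point and extragradient-based methods beyond monotonicity: The case of negative comonotonicity. *ICML*, 2023. Also presented at PEP Talks, 2023.

S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.

H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

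T. Pennanen. Local convergence of the proximal point algorithm and multiplier methods without monotonicity. *Mathematics of Operations Research*, 2002.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963.

H. Su, L. Zhang, and J. Zhao. First-order optimization under uniform nondegeneracy: Geometry, computation, and information. arXiv:2609.06946, 2026.

K. Sun and X. A. Sun. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. *INFORMS Journal on Optimization*, 2023.

B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

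## A Proof of Lemma 3

### A.1 Slices and wires

For $0\le s\le A+1$ we have

$$\sum_{j=1}^A\theta(s-j)=\max\{s-1,0\},\qquad\sum_{j=1}^A\big(\theta(s-j)-\theta(s-j-1)\big)=\theta(s-1).$$

The last factor in (4) lies in $[\frac12,1]$ for $1\le s\le A+1$. Hence $\pi_j'\ge0$ and

$$\sum_j\pi_j'(s)\le1-\frac1{4\max\{1,s\}},\qquad\text{with equality for } s\ge2. \tag{6}$$

The integrals of the two terms in (4) over $[j,s]$ are at most $\frac14\theta(s-j)$ and $\theta(s-j)$, respectively. So $0\le\pi_j(s)\le\frac54\theta(s-j)$, which gives

$$\pi_j(s)^2\le\tfrac{25}{16}\,\theta(s-j)\le7A\,\pi_j'(s). \tag{7}$$

The function $g_j$ is $C^2$. It vanishes on $[-j,j]$ because $|\omega(s)|\le|s|$. Its integrand vanishes for $|t|\ge3A$, so $|g_j|\le4A$.

For the wires, put $\alpha=(\sqrt m,1,\dots,1,\sqrt m)$. Forward substitution gives $0\le(B^{-1})_{kl}\le\alpha_k\alpha_l$, with equality at $(k,l)=(m,1)$. Therefore

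$$\|B\|\le2,\qquad\|B^{-1}\|\le\|\alpha\|^2\le3m,\qquad(B^{-1})_{m1}=m. \tag{8}$$

### A.2 The Hessian of one stage

Fix a point $(a,y,z,w)$ and put $M=|a|+|y|$. Write

$$\nabla^2\Phi=\begin{pmatrix}K&E\\E^\top&G\end{pmatrix},$$

where the first block corresponds to $(a,y)$ and the second to $(z,w)$. We will find a symmetric $2\times2$ matrix $D$ such that

$$\frac{I}{9m^2}\preceq D\preceq I,\qquad\pm K\preceq I-D,\qquad\|D^{-1/2}E\|\le C,\qquad\|G\|\le C. \tag{9}$$

Put $t_\pm=|\omega(a\pm y)|$, so that $t_\pm\le\min\{M,A+1\}$. Let $D$ have eigenvectors $e_\pm=(1,\pm1)/\sqrt2$ and eigenvalues

$$d_\pm=\frac1{8\max\{1,t_\pm\}}+\sum_j(1-\chi_j)\,\pi_j'(t_\pm).$$

By (6), $\frac1{8(A+1)}\le d_\pm\le1$. This proves the first part of (9).

**The block $K$.** The first sum in (5) contributes a matrix that is diagonal in the basis $e_\pm$, with entries $\pm\sum_j\chi_jg_j''(a\pm y)$. By (6) and $|\omega'|\le1$, their absolute values are at most

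$$\sum_j\chi_j\pi_j'(t_\pm)\le1-d_\pm-\frac1{8\max\{1,t_\pm\}}\le1-d_\pm-\frac1{8\max\{1,M\}}.$$

The $j$-th term of the second sum has zero Hessian unless $|a|<j/2$ and $|y|<j/2$, which forces $j>M$. Its contribution to $K$ has norm at most $C_b\nu/j^2$, where $C_b\ge1$ depends only on $b$. Moreover,

$$\sum_{j>M}\frac1{j^2}\le\frac2{\max\{1,M\}}. \tag{10}$$

Set $\nu=1/(16C_b)$. The second sum then contributes at most $1/(8\max\{1,M\})$ in norm, and $\pm K\preceq I-D$ follows.

**The block $E$.** The column for $z_j$ vanishes unless $j>M$, and has norm at most $C/j$. By (10), the squared norms of these columns sum to at most $C\min\{d_+,d_-\}$.

For the remaining columns, nonnegativity of $b$ and Taylor's inequality give $(b')^2\le2\|b''\|_\infty b$. Thus $(\partial\chi_j/\partial w_j)^2\le C(1-\chi_j)/A$. By (7), the squared entry in row $e_\pm$ and column $w_j$ is

$$\frac12\Big(\frac{\partial\chi_j}{\partial w_j}\Big)^2\pi_j(t_\pm)^2\le C(1-\chi_j)\,\pi_j'(t_\pm).$$

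These terms sum to at most $Cd_\pm$. Hence $D^{-1/2}E$ has Frobenius norm at most $C$.

**The block $G$.** This matrix is diagonal. Its $z_j$ entries are bounded by $C$. Its $w_j$ entries are bounded by $Cm^{-2}\sup|g_j|\le C$. This completes the proof of (9).

**Only one port is active.**

- If $M\le j$, then $g_j$ and $g_j'$ vanish at $a\pm y$. The row and column of $\nabla^2\Phi$ for $w_j$ are zero. We call $z_j$ the *active port*.
- If $M>j$, the $j$-th term of the second sum equals $\nu z_j$ near the point. The row and column for $z_j$ are zero. We call $w_j$ the active port.

### A.3 The full Hessian

Different stages depend on disjoint sets of variables. The rescaling $q^{2i}\Phi(q^{-i}\,\cdot)$ does not change the range of the Hessian. Multiplying $K,E,G$ by $\sigma\in[0,1]$ preserves (9).

We may therefore use $K,E,G$ for the corresponding blocks of $\sigma\nabla^2\varphi(x)$, and $D$ for the direct sum of the matrices above. On $y_0$ and $a_T$, which enter no stage, put $K=0$ and $D=1$. Then (9) still holds. Since $\|Q\|\le2$, it gives $\|H\|\le C$.

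On the signal variables, $Q=-\Pi$, where $\Pi$ is the orthogonal matrix exchanging each $a_i$ with $y_i$. We claim that

$$(K-\Pi)p=r\quad\Longrightarrow\quad\|D^{1/2}p\|\le\|D^{-1/2}r\|. \tag{11}$$

Indeed, polarization of $\pm K\preceq I-D$ gives

$$\langle\Pi p,Kp\rangle\le\|p\|^2-\tfrac12\|D^{1/2}p\|^2-\tfrac12\|D^{1/2}\Pi p\|^2.$$

Young's inequality gives

$$-\langle\Pi p,r\rangle\le\tfrac12\|D^{1/2}\Pi p\|^2+\tfrac12\|D^{-1/2}r\|^2.$$

The two left-hand sides sum to $\|\Pi p\|^2=\|p\|^2$. Adding the inequalities proves (11).

Now suppose that $H\delta=r$. Let $\delta_{\rm sig}$ and $\delta_{\rm wire}$ be the signal and wire parts of $\delta$. Let $\delta_{\rm act}$ be its vector of port coordinates, with the inactive ones set to zero. We bound these in three steps.

**Active ports.** Consider one wire. If its port $z$ is active, then the $\xi$-rows of $\nabla^2\varphi$ vanish. Those rows of $H\delta=r$ read $-B^\top\delta_\eta=r_\xi$, which bounds $\delta_z$. If its port $w$ is active, then the $\eta$-rows read $-B\delta_\xi=r_\eta$, which bounds $\delta_w$. Summing squares over the wires and using (8),

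$$\|\delta_{\rm act}\|\le3m\|r\|.$$

**Signal variables.** The columns of the inactive ports vanish, so

$$(K-\Pi)\delta_{\rm sig}=r_{\rm sig}-E\delta_{\rm act}.$$

By (9) and (11),

$$\|D^{1/2}\delta_{\rm sig}\|\le3m\|r\|+C\|\delta_{\rm act}\|\le Cm\|r\|.$$

Using (9) again, $\|\delta_{\rm sig}\|\le Cm^2\|r\|$ and $\|E^\top\delta_{\rm sig}\|\le Cm\|r\|$.

**Wire variables.** The restriction of $Q$ to the wires has an inverse of norm at most $3m$. Therefore

$$\|\delta_{\rm wire}\|\le3m\big(\|r\|+\|E^\top\delta_{\rm sig}\|+\|G\delta_{\rm act}\|\big)\le Cm^2\|r\|.$$

Thus $\|\delta\|\le Cm^2\|H\delta\|$ for every $\delta$. ∎

## B Proofs of Lemmas 4 and 5

**Lemma 4.** Integrating (6) gives $q<1$. Since $A\ge16$, it also gives

$$Aq\ge\int_2^A\Big(1-\frac1{4s}\Big)ds\ge A-2-\tfrac14\ln A\ge A-\ln A.$$

At $\bar x$, by (8), every copy of $\Phi$ is evaluated at $a=A$, $y=0$, $z=0$ and $w_j=\nu m$. Near this point $\chi_j=1$ and $b(2a/j)=0$, so

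$$\Phi=\frac12\sum_j\big(g_j(a+y)-g_j(a-y)\big)+\nu\sum_jz_j. \tag{12}$$

At the point itself, $\partial_a\Phi=0$, $\partial_y\Phi=Aq$, $\partial_{z_j}\Phi=\nu$ and $\partial_{w_j}\Phi=0$. The components of $\nabla f_0(\bar x)$ are therefore

$$A-a_0,\qquad Aq^{i+1}-a_{i+1},\qquad-y_i,\qquad\nu q^ie_1-B\xi^{ij},\qquad-B^\top\eta^{ij}.$$

All of them vanish.

By (12), near $\bar x$ the Hessian is the direct sum of $K-\Pi$ and the bilinear wire terms, with $\|K\|\le1$. The matrix $-\Pi$ equals $I$ on the minimizing player's signal subspace and $-I$ on the maximizing player's. Hence $f_0$ is convex-concave near $\bar x$. ∎

**Lemma 5.** The matrix $Q$ couples only equal or adjacent layers. The gradient of $Ay_0$ lies in $V_1$. For the nonlinear term of stage $i$ there are three cases.

1. *The first $t$ layers contain $w^i$.* Then the first $t+1$ layers contain every variable of this term.
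2. *They contain $a_i$ but not $w^i$.* The rescaled variables satisfy $|y|<1/4$ and $|w_j|<\nu/4$. Near $x$, we have $\chi_j=0$ and $b(2y/j)=1$ for all $j$. So the term depends only on $a_i$ and $z^i$, which lie in the first $t+1$ layers.
3. *They do not contain $a_i$.* All rescaled arguments have absolute value less than $1/4$. Both sums in (5) vanish near $x$. ∎

## C Proof of Theorem 1

We hide the layers by a random rotation, following Woodworth and Srebro [2017]. To handle exact answers from the quadratic part, we adapt the reduction to Gaussian block Krylov spaces of Chewi et al. [2023].

Translate so that $x^0=0$. Put $i_0=\lceil N/(m+1)\rceil$ and $T=2i_0+1$. Let $n$ be the dimension of the example. The integer $m$ is chosen in Step 5.

**Step 1: adding quadratic copies.** For $X=(X^1,\dots,X^k)\in(\mathbb R^n)^k$, define

$$\hat f(X)=\tfrac12\langle X,\hat QX\rangle+b(\|X\|/r)\,\varphi(X^1).$$

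Here $\hat Q$ applies $Q$ to every copy. Define $\hat J$ from $J$ in the same way, and regard $V_t$ as a subspace of the first copy.

The gradient of $\varphi$ is bounded, so $\varphi$ grows at most linearly. With $\sigma=b(\|X\|/r)$, it follows that

$$\nabla^2\hat f(X)=\operatorname{diag}\big(Q+\sigma\nabla^2\varphi(X^1),\,Q,\dots,Q\big)+O(1/r).$$

The error is in operator norm. Its constant depends on $m$ and $T$, but not on $X$ or $k$.

By Lemma 3, we can fix $r>2\|\bar x\|$ so large that all singular values of $\nabla^2\hat f$ lie in $[1/(C_1m^2),C_1]$, for an absolute constant $C_1\ge1$. By Hadamard's theorem and Lemma 4, the unique stationary point is $X^*=(\bar x,0,\dots,0)$, and $\hat f$ is convex-concave near it.

**Step 2: random directions nearly miss the first copy.** Draw $NP+1$ independent standard Gaussian vectors $\gamma_s\in\mathbb R^{nk}$. Define the $\hat J$-invariant subspaces

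$$W_0=\operatorname{span}\{\gamma_s,\hat J\gamma_s\}_s,\qquad W_{t+1}=W_t+\hat QW_t+\hat J\hat QW_t.$$

Put $\vartheta=\min\{1,\tau/(2r)\}$. We claim that for large enough $k$, with probability at least $0.99$,

$$\|Z^1\|\le\vartheta\,\|(Z^2,\dots,Z^k)\|\qquad\forall Z\in W_N. \tag{13}$$

The space $W_N$ is spanned by a fixed finite list of products of $\hat Q$ and $\hat J$ applied to the $\gamma_s$. So its elements have the form $Z^l=\Gamma_l\lambda$, for a coefficient vector $\lambda$. The matrices $\Gamma_l$ are independent and identically distributed, with a Gaussian law that does not depend on $k$.

Let $\Sigma=\mathbb E\,\Gamma_1^\top\Gamma_1$. Almost surely, every $\Gamma_l$ vanishes on $\ker\Sigma$. On $(\ker\Sigma)^\perp$, the law of large numbers gives $k^{-1}\sum_{l=2}^k\Gamma_l^\top\Gamma_l\to\Sigma\succ0$. Since $\Gamma_1$ stays fixed, the best constant in (13) tends to zero almost surely. This proves the claim.

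Fix such a $k$ and put $d=nk$. This choice does not depend on the method.

**Step 3: the method gains one layer per round.** Let $O=\operatorname{diag}(O_u,O_v)$, where $O_u$ and $O_v$ are independent Haar orthogonal matrices on the two players' spaces. Run the method on $x\mapsto\hat f(O^\top x)$, conditioning on its random seed.

We reveal $O$ only as needed. In each round, we first reveal $X=O^\top x$ for every query $x$. We then reveal $O\nabla\hat f(X)$ for every query. The value $\hat f(X)$ requires nothing further.

Each step evaluates $O$ or $O^\top$ on a vector determined by the past. Hence the conditional law of $O$ stays uniform among the block orthogonal matrices consistent with that past.

Let $S$ be the $\hat J$-invariant subspace on which $O$ is currently known. For a new query, the component of $X$ in $S$ is determined. In each player's space, the remaining component has a determined length and a uniform direction orthogonal to $S$. We generate these two directions by projecting the two parts of an unused $\gamma_s$. Thus $X\in S+W_0$. The output is treated as one more query.

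Assume (13), and let $S_t$ be the known subspace after round $t$. We show by induction that $S_t\subseteq V_t+W_t$. This is clear for $t=0$.

A query in round $t+1$ has the form $X=Y+Z$, with $Y\in V_t$ and $Z\in W_t$. In particular, $\hat QX\in V_{t+1}+W_{t+1}$.

- If $\|X\|\ge r$, then $\nabla\hat f(X)=\hat QX$.
- If $\|X\|<r$, then (13) gives $\|Z^1\|\le\vartheta\|X\|<\tau$. Lemma 5 yields $\nabla\varphi(X^1)\in V_{t+1}$. Differentiating the cutoff adds only a multiple of $X$.

In both cases $\nabla\hat f(X)\in V_{t+1}+W_{t+1}$. This subspace is $\hat J$-invariant, so the induction is complete. Consequently, $O^\top x^N=Y+Z$ with $Y\in V_N$ and $Z\in W_N$.

**Step 4: the remaining distance.** Let $\Delta=\operatorname{dist}(\bar x,V_N)$. Using (13) and $\vartheta\le1$,

$$\|O^\top x^N-X^*\|^2\ge\max\{\Delta-\|Z^1\|,0\}^2+\|Z^1\|^2\ge\Delta^2/2.$$

By Lemma 4, block $i$ of $\bar x$ has norm $\beta q^i$, for some $\beta\ge A$ independent of $i$. The blocks with $i\ge i_0$ lie beyond the first $N$ layers. Since $T=2i_0+1$,

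$$\Delta^2\ge\beta^2q^{2i_0}\sum_{i=0}^{i_0}q^{2i},\qquad\|\bar x\|^2\le\beta^2\sum_{i=0}^{2i_0+1}q^{2i}\le2\beta^2\sum_{i=0}^{i_0}q^{2i}.$$

Lemma 4 also gives $q\ge0.8$ and $q\ge\exp(-4\ln m/m^2)$. Since $i_0\le N/m+1$,

$$\|x^N-OX^*\|\ge\frac{q^{i_0}}2\|\bar x\|\ge\frac{\|\bar x\|}3\exp\left(-\frac{4N\ln m}{m^3}\right). \tag{14}$$

This holds with probability at least $0.99$ over $O$ and the seed. By Fubini's theorem, there is a fixed $O$ for which it holds with probability at least $0.99$ over the seed.

**Step 5: scaling.** Take $\kappa_0=16C_1^2$ and $m=\lfloor\sqrt\kappa/C_1\rfloor$, so that $m\ge4$. With $s=R/\|\bar x\|$, define

$$f(x)=\frac{Ls^2}{C_1}\,\hat f(O^\top x/s).$$

The singular values of $\nabla^2f$ lie in $[L/(C_1^2m^2),L]\subseteq[\mu,L]$. Hence $f\in\mathcal F_{\mu,L}$, and $\|x^*\|=R$. Local convex-concavity is preserved because $O$ respects the two players' spaces.

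The scaling factors do not depend on $O$, so a method for $f$ defines a method for the unscaled problem. Now (14) gives the second inequality in (3), and (2) gives the first. ∎

## D Proofs of Propositions 6 and 7

**Proposition 6.** Let $H=\nabla^2f$, a symmetric matrix. For any polynomial $p$ of degree at most $N$ with $p(0)=1$, we can use $N$ queries to produce

$$x^N-x^*=p(H)(x^0-x^*).$$

Put $\ell=\lfloor N/2\rfloor$, and let $T_k$ denote the Chebyshev polynomials. For the first claim, take

$$p(t)=\frac{(-1)^\ell L\,T_{2\ell+1}(t/L)}{(2\ell+1)\,t}.$$

Then $|tp(t)|\le L/N$ on $[-L,L]$. For the second, when $\mu<L$, take

$$p(t)=T_\ell\Big(\frac{L^2+\mu^2-2t^2}{L^2-\mu^2}\Big)\Big/\,T_\ell\Big(\frac{L^2+\mu^2}{L^2-\mu^2}\Big).$$

For $\mu\le|t|\le L$, its absolute value is at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^\ell$. When $\mu=L$, use $p(t)=(1-t^2/L^2)^\ell$. ∎

**Proposition 7.** Define

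$$\psi(x,h)=\frac{f(x+h)-f(x-h)}2-L\|h\|^2,\qquad\Psi(x)=\max_h\psi(x,h).$$

As a function of $h$, $\psi$ is $L$-strongly concave and $3L$-smooth. Also $\psi(x,0)=0$ and $\nabla_h\psi(x,0)=\nabla f(x)$. Writing $h^*(x)$ for the maximizer, we obtain

$$\frac{\|F(x)\|^2}{6L}\le\Psi(x)\le\frac{\|F(x)\|^2}{2L},\qquad\Psi(x)\le\frac{3L}2\|h^*(x)\|^2. \tag{15}$$

The inner update is $\frac12$-Lipschitz in each of $h$ and $x$, and its fixed point is $h^*(x)$. Thus $h^*$ is $1$-Lipschitz. By Danskin's theorem,

$$\nabla\Psi(x)=\tfrac12\big(\nabla f(x+h^*)-\nabla f(x-h^*)\big).$$

This gradient is $2L$-Lipschitz. By (2), its norm is at least $\mu\|h^*\|$.

The inner loop returns $h$ with $\|h-h^*\|\le\|h^*\|/(2\kappa)$. So $g=\nabla_x\psi(x^k,h)$ satisfies $\|g-\nabla\Psi(x^k)\|\le\frac12\|\nabla\Psi(x^k)\|$. Since $x^{k+1}=x^k-g/(2L)$,

$$\Psi(x^{k+1})\le\Psi(x^k)-\frac{\|\nabla\Psi(x^k)\|^2-\|g-\nabla\Psi(x^k)\|^2}{4L}\le\Psi(x^k)-\frac{3\mu^2\|h^*\|^2}{16L}\le\Big(1-\frac1{8\kappa^2}\Big)\Psi(x^k).$$

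Iterating and applying (15) proves the claim. ∎
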